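# Exact quantile regression with Gaussian covariates in polylogarithmically many least squares fits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much computation is needed to remove the bias of a Huber-type approximation to the quantile loss. The setting is unpenalized regression with an intercept and $p$ Gaussian covariates of arbitrary covariance, where $p$ may be as large as a small constant multiple of the sample size $n$. The errors have a regular conditional density, which may depend on a fixed number of linear combinations of the covariates. We prove that, as the smoothing parameter $\gamma$ shrinks, all $n$ residuals move slowly relative to their own size. A majorize-minimize algorithm built on this fact reaches smoothing level $\gamma$ with $O\{\log^7(n/\gamma)\}$ weighted least squares fits. For a rational quantile level, it returns the exact regression quantile after $O(\log^7 n)$ fits. These statements hold with probability $1-O(1/n)$, in exact arithmetic. The earlier bounds known to us require a number of fits that grows like a power of $p$ or $n$.

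**Keywords:** quantile regression; Huber approximation; linear programming; average-case complexity

## 1 Introduction

We ask how many least squares fits it takes to compute a regression quantile when there are many covariates. The estimator of Koenker and Bassett (1978) solves a linear program. To avoid that program, Yi and Huang (2017) and Sherwood and Li (2022) round off the corner of the loss over a window of width $\gamma$. Sherwood and Li then minimize quadratic majorizers, following Yang and Zou (2015). Their step length is proportional to $\gamma$, so reducing the bias slows the algorithm, and they choose $\gamma$ as a compromise. We show that for Gaussian covariates and no penalty the compromise can be avoided. The bias can be removed entirely at a polylogarithmic cost.

Several methods are known to reach statistical accuracy quickly, including convolution smoothing (He et al, 2023) and subgradient descent (Shen et al, 2023). They do not return the regression quantile itself. Finite smoothing algorithms do return it (Madsen and Nielsen, 1993; Chen, 2007), but we know of no polylogarithmic bound on their number of steps. The same is true of the majorize-minimize algorithm of Hunter and Lange (2000) and of exact coordinate descent (Kim and Basu, 2025).

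The strongest guarantees come from interior point methods, each step of which is a weighted least squares fit. Up to logarithmic factors, order $\sqrt n$ steps suffice (Renegar, 1988), and so do order $\sqrt p$ (Lee and Sidford, 2014). Later work reduces the total arithmetic but keeps a polynomial number of sequential steps (van den Brand et al, 2021). Probabilistic analyses have also given polynomial bounds (Portnoy and Koenker, 1997; Anstreicher et al, 1999; Dunagan et al, 2011), and Dedieu et al (2005) bound the average curvature of the central path. Observed iteration counts are far smaller. Mizuno et al (1993) offered an explanation: a fixed vector projected on a uniformly random subspace has no large coordinate. That argument is heuristic, because the subspace met by the algorithm depends on the current solution.

This paper makes three contributions, under the conditions of Section 2 and for $p\le c_0n$.

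1. We prove that the relevant projection has no large coordinate along the smoothing path. The worst-case factor $\sqrt n$ is replaced by a power of a logarithm.
2. We give an algorithm that follows the path to level $\gamma$ in $O\{\log^7(n/\gamma)\}$ least squares fits.
3. For rational quantile levels, we show that $O(\log^7n)$ fits produce the exact solution of the linear program.

To our knowledge, no polylogarithmic bound of this kind was known when $p$ grows like a power of $n$. The results do not cover the group lasso penalty or non-Gaussian covariates.

The proof conditions on the solution at one value of $\gamma$, by a formula of Kac–Rice type (Azaïs and Wschebor, 2009). The column space of the design then differs from a uniformly random subspace in a bounded number of directions. Those directions are controlled by leave-one-out identities like those of El Karoui et al (2013). Our algorithm extends the loss quadratically outside a box, a device taken from Bubeck et al (2018). The final rounding step is in the spirit of Spielman and Teng (2003).

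Section 2 states the results and Section 3 gives the algorithm. Section 4 concludes.

### 1.1 Notation

For a vector, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, $L^1$ and maximum norms. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\operatorname{col}(\cdot)$ the column space. The vector of ones is $\mathbf 1$. Positive constants $c$ and $C$ may change between occurrences, and $a\asymp b$ means $ca\le b\le Ca$. Logarithms are natural.

## 2 Method

Let $(y_i,\mathbf z_i)$, $i=1,\dots,n$, be independent and identically distributed, with $\mathbf z_i\in\mathbb R^p$. Put $\mathbf x_i=(1,\mathbf z_i^\top)^\top$. Let $X$ and $Z$ have rows $\mathbf x_i^\top$ and $\mathbf z_i^\top$, and write $\mathbf r(\mathbf b)=\mathbf y-X\mathbf b$. For fixed $\tau\in(0,1)$ and $\alpha=2\tau-1$, a regression quantile minimizes

$$Q(\mathbf b)=\frac1{2n}\sum_{i=1}^n\{|r_i(\mathbf b)|+\alpha r_i(\mathbf b)\}.\tag{1}$$

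We approximate $|u|$ by the function used by Hunter and Lange (2000),

$$h_\gamma(u)=|u|-\gamma\log(1+|u|/\gamma).\tag{2}$$

This is an average of Huber losses whose threshold $t$ has density $2\gamma t/(\gamma+t)^3$. Define

$$H_\gamma(\mathbf b)=\sum_{i=1}^n\{h_\gamma(r_i(\mathbf b))+\alpha r_i(\mathbf b)\},\qquad \psi_\gamma(u)=\frac{u}{\gamma+|u|}+\alpha,\tag{3}$$

and $H_0=2nQ$. Note that $\psi_\gamma'(u)=\gamma/(\gamma+|u|)^2$. When $X$ has full column rank and $\gamma>0$, $H_\gamma$ has a unique minimizer $\hat{\boldsymbol\beta}_\gamma$. Write $\mathbf r(\gamma)$ for its residual vector, and put $s_i(\gamma)=\gamma+|r_i(\gamma)|$.

### 2.1 The smoothing path

**Condition 1** The covariates satisfy $\mathbf z_i\sim N(\boldsymbol\mu,\Sigma)$ with $\Sigma$ positive definite.

**Condition 2** The response is $y_i=\mathbf x_i^\top\boldsymbol\beta^*+\epsilon_i$. Given $\mathbf z_i$, the error has density $f(u\mid A\mathbf z_i)$, where $A$ is $k\times p$ with $A\Sigma A^\top=I_k$ and $k\ge0$ is fixed. For a constant $C_f$ and a fixed positive continuous function $f_0$,

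- $f_0(u)\le f(u\mid\mathbf w)\le C_f$ and $E\epsilon_i^4\le C_f$;
- $\log f$ is Lipschitz in $(u,\mathbf w)$ with constant $C_f\sqrt{\log n}$.

Nothing is assumed about $\boldsymbol\beta^*$ or the conditioning of $\Sigma$, and the conditional quantile need not be linear. Condition 2 covers Laplace and logistic errors. It also covers Student errors with more than four degrees of freedom, whose scale may be a Lipschitz function of $A\mathbf z_i$ bounded away from zero and infinity.

The theorems also hold for homoscedastic normal errors. Continuing the normal log-density linearly beyond $\sqrt{6\log n}$ standard deviations, and renormalizing, gives a density that satisfies Condition 2. The law of the sample changes by $O(1/n)$ in total variation.

All constants, including $c_0$ and $n_0$ below, depend only on $\tau$, $k$, $C_f$ and $f_0$. The path starts at

$$\gamma_1=\min\{1,(p+1)\log^2n/n\}.\tag{4}$$

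**Theorem 1** *Assume Conditions 1 and 2, $n\ge n_0$ and $1\le p\le c_0n$. Fix $\gamma_0\in(0,\gamma_1]$ and put $\ell=\log(n/\gamma_0)$. With probability at least $1-C/n$, for all $\gamma_0\le\gamma'\le\gamma\le\gamma_1$,*

$$\int_{\gamma'}^{\gamma}\max_{i}\frac{|dr_i(t)/dt|}{s_i(t)}\,dt\le C\ell^{9/2}\log\frac{\gamma}{\gamma'}+\frac1n.\tag{5}$$

*Proof* All proofs are in the supplemental material. □

For arbitrary data, (5) holds with $\sqrt n$ in place of $C\ell^{9/2}$. That factor is the source of the classical iteration bound. Theorem 1 allows $\gamma$ to fall by a fraction of order $\ell^{-5}$ at a time, while the curvature at every observation stays nearly constant.

### 2.2 Approximate and exact computation

**Theorem 2** *Under the assumptions of Theorem 1, Steps 1 and 2 of the algorithm in Section 3 use at most $C\ell^7$ weighted least squares fits. With probability at least $1-C/n$, their output $\tilde{\boldsymbol\beta}$ satisfies*

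$$|r_i(\tilde{\boldsymbol\beta})-r_i(\gamma_0)|\le s_i(\gamma_0)/100\ \text{ for all }i,\qquad Q(\tilde{\boldsymbol\beta})\le\min Q+\gamma_0.\tag{6}$$

**Theorem 3** *Assume Conditions 1 and 2, $n\ge n_0$ and $1\le p\le c_0n$. Let $\tau$ be rational and take $\gamma_0=n^{-11}$. With probability at least $1-C/n$, the function $Q$ has a unique minimizer and the algorithm returns it. The algorithm uses at most $C\log^7n$ weighted least squares fits.*

Theorem 3 also applies after group selection. Suppose the covariates in the active groups satisfy its assumptions, and a selection rule finds those groups with probability $1-\delta$. Running the algorithm on the selected groups then gives the exact oracle estimator with probability at least $1-\delta-C/n$.

## 3 Algorithm

The input is the data, $\tau$ and a target $\gamma_0\le\gamma_1$. Functions of a scalar act on vectors coordinatewise.

1. Start at the ordinary least squares fit. Repeat $\lceil\log^4n\rceil$ times
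$$\mathbf b\leftarrow\mathbf b+(\log n)^{-2}(X^\top X)^{-1}X^\top\psi_{\gamma_1}(\mathbf r(\mathbf b)).\tag{7}$$
Set $\gamma=\gamma_1$.

2. While $\gamma>\gamma_0$, do the following.

   (a) Replace $\gamma$ by $\max\{\gamma_0,\gamma\exp(-\ell^{-5})\}$.

   (b) Put $\bar r_i=r_i(\mathbf b)$, $\bar s_i=\gamma+|\bar r_i|$, $\omega_i=\gamma/\bar s_i^2$ and $\Omega=\operatorname{diag}(\omega_i)$. Let $[u]_i$ be the point of $[\bar r_i-\bar s_i/4,\ \bar r_i+\bar s_i/4]$ nearest to $u$, and define
$$\tilde\psi_i(u)=\psi_\gamma([u]_i)+\omega_i(u-[u]_i).$$

   (c) Repeat $\lceil2\log n+20\rceil$ times
$$\mathbf b\leftarrow\mathbf b+(2X^\top\Omega X)^{-1}\sum_{i=1}^n\mathbf x_i\tilde\psi_i(r_i(\mathbf b)).\tag{8}$$

3. Call the current value $\tilde{\boldsymbol\beta}$. Return the hyperplane through the $p+1$ observations with the smallest $|r_i(\tilde{\boldsymbol\beta})|$.

Each update (8) is a weighted least squares fit. It minimizes a quadratic majorizer of the loss with derivatives $\tilde\psi_i$. The majorizer has curvature $2\omega_i$ at observation $i$, within a factor four of the true curvature there. A global majorizer must instead use curvature of order $1/\gamma$ at every observation.

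### 3.1 Choice of tuning parameter γ

The target $\gamma_0$ is simply a tolerance for the objective function. The schedule depends only on $n$, $p$ and $\gamma_0$, although the constants in the theorems depend on the scale of the errors. The output of Step 3 can be checked against the optimality conditions of the linear program, so a failure would be detected. The schedule was chosen to keep the proof short. We have not optimized its exponents or tested it numerically.

## 4 Conclusion

For Gaussian covariates, regular errors and $p\le c_0n$, an exact regression quantile at a rational level costs polylogarithmically many least squares fits with high probability. The reason is that the smoothing path is stable at every observation simultaneously. The theorems concern the algorithm of Section 3, not existing interior point software. Whether the same stability holds for non-Gaussian covariates, or for the cone program defined by the group lasso penalty, remains open.

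## 5 Supplemental

The proofs follow the references.

---

# Supplemental Material

## Proofs

The residuals along the path and in the algorithm depend only on $\operatorname{col}(X)$ and on $\mathbf y$ modulo $\operatorname{col}(X)$. We may therefore take $\boldsymbol\mu=\mathbf 0$, $\Sigma=I$ and $\boldsymbol\beta^*=\mathbf 0$. Then $A$ has orthonormal rows.

A statement is called *likely* if, for any prescribed $a>0$, it fails with probability at most $e^{-a\ell}$ once its constants are chosen suitably. Since $\ell\ge\log n$, polynomially many likely statements are likely together.

We use Hoeffding's inequality, symmetrization, contraction and Gaussian concentration (Vershynin, 2018). We also use the Hanson–Wright inequality: if $\mathbf g$ has independent standard normal or Rademacher entries and $M$ is fixed, it is likely that

$$|\mathbf g^\top M\mathbf g-\operatorname{tr}M|\le C(\sqrt\ell\,\|M\|_F+\ell\|M\|).\tag{S1}$$

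### Results for proof of Theorem 1

Let $\nu_{\mathbf b}(t)=\#\{i:|r_i(\mathbf b)|\le t\}$, and let $\mathbf b_{LS}$ be the least squares fit.

**Lemma 1.** *There are a constant $R$ and an event $\mathcal E$, of probability at least $1-C/n$, on which the following hold.*

*(a) $cnI\preceq X^\top X\preceq CnI$. If $0\le\gamma\le1$ and $H_\gamma(\mathbf b)\le H_\gamma(\mathbf b_{LS})$, then $\|\mathbf r(\mathbf b)\|_1\le Cn$ and $\|\mathbf b\|\le R$.*

*(b) For $t\ge\gamma_1$, we have $\nu_{\mathbf b}(t)\le Cnt$ for all $\mathbf b$, and $\nu_{\mathbf b}(t)\ge cn\min(t,1)$ for $\|\mathbf b\|\le R$.*

*(c) For all $\mathbf b$ and $0<\gamma\le1$, at least $3n/4$ of the numbers $|\psi_\gamma(r_i(\mathbf b))|$ exceed $c$.*

*(d) $\nabla^2H_{\gamma_1}(\mathbf b)\preceq(\log^2n)X^\top X$ for all $\mathbf b$, and $\nabla^2H_{\gamma_1}(\mathbf b)\succeq cX^\top X$ for $\|\mathbf b\|\le R$.*

*Proof.* Put $\Delta=(p+1)\log\{en/(p+1)\}$. Taking $c_0$ small and $n_0$ large makes $\Delta/(n\gamma_1)$ as small as required.

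The sets $\{|\epsilon-\mathbf x^\top\mathbf b|\le t,\ |\mathbf x^\top\mathbf a|\ge u\}$, with $t=\infty$ allowed, form a class of VC dimension $O(p+1)$. Apply the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al, 2005, Section 5.1). With probability at least $1-1/n$, every such set of probability $\pi$ contains between $n\pi/2-C\Delta$ and $2n\pi+C\Delta$ observations.

With probability at least $1-C/n$ we also have $\|\boldsymbol\epsilon\|^2\le Cn$, $\|X\|^2\le Cn$, and

$$\sum_{i\in I}(\mathbf x_i^\top\mathbf a)^2\le C(p+|I|\log n)\quad\text{for all sets }I\text{ and unit vectors }\mathbf a.\tag{S2}$$

The last bound follows from the Gaussian spectral norm bound and a union bound over $I$. Let $\mathcal E$ be the intersection of these events.

(a) There is $c_1>0$ with $P(|\mathbf x^\top\mathbf a|\ge c_1)\ge0.9$ for every unit $\mathbf a$. Hence $\|X\mathbf a\|_1\ge cn\|\mathbf a\|$, which also gives $X^\top X\succeq cnI$. For $\gamma\le1$,
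$$c\|\mathbf r(\mathbf b)\|_1-Cn\le H_\gamma(\mathbf b)\le2\|\mathbf r(\mathbf b)\|_1.$$
Also $\|\mathbf r(\mathbf b_{LS})\|_1\le\sqrt n\|\boldsymbol\epsilon\|\le Cn$. Since $X\mathbf b=\boldsymbol\epsilon-\mathbf r(\mathbf b)$, part (a) follows, with $R$ independent of $c_0$.

(b) We have $P(|\epsilon-\mathbf x^\top\mathbf b|\le t)\le2C_ft$. For $t\le1$, $\|\mathbf b\|\le R$ and unit $\mathbf a$, the bound $f\ge f_0$ gives
$$P(|\epsilon-\mathbf x^\top\mathbf b|\le t,\ |\mathbf x^\top\mathbf a|\ge c_1)\ge ct.$$
Both bounds transfer to the sample counts for $t\ge\gamma_1$.

(c) For a small constant $t_0$, at most $n/4$ residuals lie within $t_0$ of the zero of $\psi_\gamma$. Since $\psi_\gamma(u)=\psi_1(u/\gamma)$ and $\gamma\le1$, the others have $|\psi_\gamma|\ge c$.

(d) For $\|\mathbf b\|\le R$ and unit $\mathbf a$, at least $cn\gamma_1$ observations have $|r_i|\le\gamma_1$ and $|\mathbf x_i^\top\mathbf a|\ge c_1$. Each has $\psi'_{\gamma_1}\ge1/(4\gamma_1)$, which proves the lower bound. For the upper bound, split the observations into dyadic shells of $|r_i|/\gamma_1$. Part (b) and (S2) give
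$$\mathbf a^\top\nabla^2H_{\gamma_1}\mathbf a\le C\sum_{j\ge0}4^{-j}\gamma_1^{-1}(p+n2^j\gamma_1\log n)\le Cn\log n.\qquad\square$$

The next two lemmas concern fixed positive weights $W=\operatorname{diag}(W_1,\dots,W_n)$. For real $d\in(0,n)$, define $\chi>0$ and the associated quantities by

$$\pi_j=\frac{\chi W_j}{1+\chi W_j},\qquad\sum_j\pi_j=d,\qquad\sigma_j=\pi_j(1-\pi_j),\qquad m=m(d)=\sum_j\sigma_j.$$

Note that $m\le d$. For integer $d$, let $G_d$ be the first $d$ columns of an $n\times n$ standard Gaussian matrix. Let $P_d$ be the orthogonal projection onto $\operatorname{col}(W^{1/2}G_d)$, with $P_0=0$.

Let $D$ be an independent diagonal matrix of Rademacher signs. The family $(DP_dD)_d$ has the same law as $(P_d)_d$. We call this *sign symmetry*.

**Lemma 2.** *If $m\ge C\ell$, it is likely that $P=P_d$ satisfies, for all $i\ne j$,*
$$P_{jj}\asymp\pi_j,\qquad1-P_{jj}\asymp1-\pi_j,\qquad P_{ij}^2\le C\ell\sigma_i\sigma_j/m.$$

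*Proof.* Rescale $W$ so that $\chi=1$. Let $\mathbf g_j$ be the rows of $G_d$, and put $K_J=\sum_{j\notin J}W_j\mathbf g_j\mathbf g_j^\top$. Let $\eta=c_2m$, where $c_2$ is a small absolute constant.

*Step 1: the trace.* Fix $J$ with $\sum_{j\in J}\pi_j\le m/100$, and let $t=\operatorname{tr}(K_J+\eta I)^{-1}$. We show that it is likely that $1/5\le t\le5$. The Sherman–Morrison formula gives

$$d-\eta t=\sum_{j\notin J}\frac{W_jt_j}{1+W_jt_j},\qquad t_j=\mathbf g_j^\top(K_{J\cup\{j\}}+\eta I)^{-1}\mathbf g_j.\tag{S3}$$

The matrix in $t_j$ is independent of $\mathbf g_j$. Its norm is at most $1/\eta$ and its trace lies in $[t,t+1/\eta]$. By (S1), it is likely that $|t_j-t|\le t/4+1/10$ for all $j$.

The function $F(x)=\sum_jxW_j/(1+xW_j)$ satisfies $F(1)=d$, $F(2)\ge d+m/2$ and $F(1/2)\le d-m/2$.

- If $t>5$, then all $t_j\ge2$. The right side of (S3) is at least $F(2)-m/50>d$, which is impossible.
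- If $t<1/5$, then all $t_j\le1/2$. This forces $\eta t\ge m/2$, which is also impossible.

*Step 2: the smallest eigenvalue.* Fix $J_0$ with at most two elements. Choose $J_1$ disjoint from $J_0$ with $\kappa=\sum_{j\in J_1}\pi_j\in[m/200,\ m/200+1]$, and put $J=J_0\cup J_1$. Condition on $K_J$, and let
$$T=\{\mathbf a:\|\mathbf a\|=1,\ \mathbf a^\top K_J\mathbf a\le\eta\}.$$
By Step 1, a standard Gaussian vector $\mathbf g$ satisfies $E\sup_{\mathbf a\in T}|\mathbf g^\top\mathbf a|\le\sqrt{2\eta t}\le\sqrt{10\eta}$.

Since $\sum_{J_1}\pi_j^2\le\kappa$, symmetrization, contraction and Gaussian concentration make it likely that
$$\inf_{\mathbf a\in T}\sum_{j\in J_1}\pi_j|\mathbf g_j^\top\mathbf a|\ge\sqrt{2/\pi}\,\kappa-C\sqrt{\kappa\eta}-C\sqrt{\kappa\ell}\ge\kappa/2.$$
By the Cauchy–Schwarz inequality and $W_j\ge\pi_j$, we get $\sum_{J_1}W_j(\mathbf g_j^\top\mathbf a)^2\ge\kappa/4\ge\eta$ on $T$. Hence $K_{J_0}\succeq\eta I$. Combined with Step 1 for $J_0$, this gives

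$$\operatorname{tr}K_{J_0}^{-1}\asymp1,\qquad\|K_{J_0}^{-1}\|\le C/m,\qquad\|K_{J_0}^{-1}\|_F^2\le C/m.$$

*Step 3: the entries.* By (S1), it is likely that the forms $a_i=\mathbf g_i^\top K_{\{i\}}^{-1}\mathbf g_i$ and $a_{ij}=\mathbf g_j^\top K_{\{i,j\}}^{-1}\mathbf g_j$ are all of order one. It is also likely that $|\mathbf g_i^\top K_{\{i,j\}}^{-1}\mathbf g_j|\le C\sqrt{\ell/m}$. The lemma follows from $\sigma_j=W_j/(1+W_j)^2$ and the identities

$$P_{ii}=\frac{W_ia_i}{1+W_ia_i},\qquad P_{ij}=\frac{\sqrt{W_iW_j}\;\mathbf g_i^\top K_{\{i,j\}}^{-1}\mathbf g_j}{(1+W_ia_i)(1+W_ja_{ij})}.\qquad\square$$

Put $m_0=C_0\ell^3$, with $C_0$ a large constant.

**Lemma 3.** *Suppose $m\ge m_0$. Let $(M,\rho_j)$ be either $(P_d,\pi_j)$ or $(I-P_d,1-\pi_j)$, and write $\|\mathbf x\|_\rho^2=\sum_j\rho_jx_j^2$. Let $\mathcal X$ be a fixed subspace of dimension at most $k+2$ on which*

$$\max_j\rho_j|x_j|\le\frac{C\ell}{\sqrt m}\|\mathbf x\|_\rho,\qquad\sum_j\rho_j|x_j|\le C\ell^3\sqrt m\,\|\mathbf x\|_\rho.\tag{S4}$$

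*Fix $\mathbf e$ with $\|\mathbf e\|_\infty\le1$. It is likely that every $\mathbf w\in M\mathcal X$ satisfies*

$$\|\mathbf w\|_\infty\le\frac{C\ell}{\sqrt m}\|\mathbf w\|,\qquad|\mathbf e^\top\mathbf w|\le C\ell^3\sqrt m\,\|\mathbf w\|.\tag{S5}$$

*Proof.* By sign symmetry we may replace $M$ by $DMD$. Condition on $M$ satisfying Lemma 2. Then $M_{jj}\asymp\rho_j$ and $M_{ij}^2\le C\ell\sigma_i\sigma_j/m$, where $\sigma_j\le\rho_j$.

Apply Hoeffding's inequality and (S1) to the off-diagonal terms. For fixed $\mathbf x$ and $\mathbf x'$, it is likely that

$$\begin{aligned}
|(DMD\mathbf x)_i-M_{ii}x_i|&\le C\ell m^{-1/2}\|\mathbf x\|_\rho\quad\text{for all }i,\\
\Big|\mathbf e^\top DMD\mathbf x-\sum_jM_{jj}e_jx_j\Big|&\le C\ell^{3/2}\|\mathbf x\|_\rho,\\
\Big|\mathbf x'^\top DMD\mathbf x-\sum_jM_{jj}x_j'x_j\Big|&\le C\ell^{3/2}m^{-1/2}\|\mathbf x\|_\rho\|\mathbf x'\|_\rho.
\end{aligned}$$

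Applying these bounds to a $\|\cdot\|_\rho$-orthonormal basis extends them to all of $\mathcal X$. For large $C_0$, the third gives $\|DMD\mathbf x\|^2=\mathbf x^\top DMD\mathbf x\ge c\|\mathbf x\|_\rho^2$. The first two, together with (S4), then give (S5). □

We now return to the regression problem. Fix $\gamma\in[\gamma_0,\gamma_1]$ and write

$$\mathbf b=\hat{\boldsymbol\beta}_\gamma,\qquad\mathbf r=\mathbf r(\gamma),\qquad\mathbf v=\psi_\gamma(\mathbf r),\qquad W_j=s_j(\gamma)^{-2}.$$

Then $X^\top\mathbf v=\mathbf 0$ and $\|\mathbf v\|_\infty\le2$. Let $k_1$ be the dimension of the span of the slope part of $\mathbf b$ and the rows of $A$. Almost surely $1\le k_1\le k+1$.

Rotate the slope coordinates so that $Z=[Z_1,Z_2]$, where the $k_1$ columns of $Z_1$ correspond to this span. Put $U=\operatorname{col}[\mathbf 1,Z_1]$ and $p_0=p-k_1+1$. Then $1\le p_0\le p\le Cp_0$.

**Lemma 4.** *Condition on $(\mathbf r,\mathbf b)$.*

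*(a) The columns of $Z_1$ lie in $\mathbf v^\perp$. On that space, $Z_1$ has density proportional to*
$$\exp(-\|Z_1\|_F^2/2)\prod_if(r_i+\mathbf x_i^\top\mathbf b\mid A\mathbf z_i)\;\Gamma(Z_1).$$
*Here $\Gamma\ge0$ is a polynomial of degree at most two along every line $Z_1+t\,\mathbf a\boldsymbol\theta^\top$.*

*(b) Condition also on $Z_1$. For every measurable set $\mathcal A$ of subspaces,*
$$P\{\operatorname{col}(X)\in\mathcal A\}\le n\,P\{(U+\operatorname{col}G_{p_0})\cap\mathbf v^\perp\in\mathcal A\}^{1/2}.$$

*Proof.* For fixed $X$, consider the map $(\mathbf r,\mathbf b)\mapsto(\mathbf r+X\mathbf b,\ X^\top\psi_\gamma(\mathbf r))$. By strict convexity it is injective. Its image contains $\mathbb R^n\times\{\mathbf 0\}$, and its Jacobian is $\det(\gamma X^\top WX)$. By the coarea formula, $(Z,\mathbf r,\mathbf b)$ has joint law proportional to

$$e^{-\|Z\|_F^2/2}\prod_if(r_i+\mathbf x_i^\top\mathbf b\mid A\mathbf z_i)\,\det(X^\top WX)\,\delta(\mathbf 1^\top\mathbf v)\,\delta(Z^\top\mathbf v)\,dZ\,d\mathbf r\,d\mathbf b.$$

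For fixed $\mathbf v\neq\mathbf 0$, the measure $\delta(Z^\top\mathbf v)\,dZ$ is $\|\mathbf v\|^{-p}$ times Lebesgue measure on $\{Z:Z^\top\mathbf v=\mathbf 0\}$. The product of error densities involves $Z_1$ only. Integrating out $Z_2$ gives (a), since a Gram determinant is quadratic in each column.

Given $Z_1$, the law of $Z_2$ is that of $p_2=p-k_1$ independent standard Gaussian vectors in $\mathbf v^\perp$, reweighted by $\det(X^\top WX)$. By the Schur complement formula, this weight is proportional to $\det(G^\top BG)$. Here $G$ is a standard Gaussian $n\times p_2$ matrix and $B\succeq0$ is fixed.

Diagonalize $B$ and apply the Cauchy–Binet formula. The weight becomes a nonnegative combination of squared $p_2\times p_2$ Gaussian determinants. Each of these is distributed as a product of independent $\chi^2_1,\dots,\chi^2_{p_2}$ variables. Its second moment is therefore $(p_2+1)(p_2+2)/2\le n^2$ times its squared mean. By Minkowski's inequality, the normalized weight has $L^2$ norm at most $n$.

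Without the weight, $\operatorname{col}(Z_2)$ is a uniformly distributed $p_2$-dimensional subspace of $\mathbf v^\perp$. So is $\operatorname{col}(G_{p_0})\cap\mathbf v^\perp$. Since $U\subset\mathbf v^\perp$, part (b) follows from the Cauchy–Schwarz inequality. □

Call $(\mathbf r,\mathbf b)$ *regular* if $\|\mathbf b\|\le R$, $\|\mathbf r\|_1\le Cn$, and $\mathbf r$ obeys the bounds in Lemma 1(b) and (c). On $\mathcal E$, the solution is regular at every $\gamma$.

**Lemma 5.** *Condition on a regular $(\mathbf r,\mathbf b)$. Let $p_0\le d<n$ satisfy $m(d)\ge m_0$. Then:*

*(a) $\sum_j\sqrt{\sigma_j}\le C\ell^2\sqrt{dm}$.*

*(b) It is likely that $\|\mathbf u\|_\infty\le C\ell\,(\sum_j\pi_ju_j^2/d)^{1/2}$ for all $\mathbf u\in U$.*

*Proof.* (a) Put $s_*=\sqrt\chi$, so that
$$\pi_j=\frac{s_*^2}{s_*^2+s_j^2},\qquad\sqrt{\sigma_j}=\frac{s_*s_j}{s_*^2+s_j^2}.$$
Let $t=\max(s_*,\gamma_1)$. If $s_*\ge\gamma_1$, every observation with $|r_j|\le s_*$ has $\pi_j\ge1/5$. Otherwise $nt=n\gamma_1\le Cd\ell^2$. In both cases
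$$n\min(t,1)\le Cd\ell^2.$$

Choose a constant $C_1$ so that $\nu_{\mathbf b}(C_1t)-\nu_{\mathbf b}(t)\ge nt$ whenever $C_1t\le1$. If $C_1t>1$, then $n\le Cd\ell^2$, and the bound $\sum_j\sqrt{\sigma_j}\le\sqrt{nm}$ suffices.

Otherwise, the observations with $t<|r_j|\le C_1t$ show that $m\ge cns_*^2/t$. Apply the Cauchy–Schwarz inequality to the observations with $|r_j|\le t$. For the others use $\sqrt{\sigma_j}\le s_*/|r_j|$ and dyadic shells. This gives
$$\sum_j\sqrt{\sigma_j}\le C\sqrt{ntm}+Cns_*\log(2/t)\le C\ell\sqrt{ntm}\le C\ell^2\sqrt{dm}.$$

(b) We first record a one-dimensional fact. Consider a density proportional to
$$\exp\{-(t-\mu)^2/(2\varsigma^2)+g(t)\}\,\Gamma(t),$$
where $\varsigma\asymp1$, $g$ is $C\sqrt\ell$-Lipschitz, and $\Gamma\ge0$ has degree at most two. This density is at most $C\sqrt\ell$, and $|t-\mu|\le C\sqrt\ell$ is likely.

To see this, let $I$ be an interval of length $\ell^{-1/2}$ with endpoint $t_0$. Equivalence of norms on quadratics bounds $\Gamma(t)$ by $C(1+\sqrt\ell|t-t_0|)^2$ times the average of $\Gamma$ on $I$. If $I$ extends from $t_0$ towards $\mu$, the exponential factor on $I$ is at least $c$ times its value at $t_0$. This proves the density bound. Taking $t_0=\mu$ bounds the density by
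$$C\sqrt\ell\,(1+\sqrt\ell|t-\mu|)^2\exp\{-c(t-\mu)^2+C\sqrt\ell|t-\mu|\},$$
which proves the tail bound.

Now fix a unit vector $\boldsymbol\theta$ and put $\boldsymbol\zeta=Z_1\boldsymbol\theta$. By Lemma 4(a), the fact applies along every line $Z_1+t\,\mathbf a\boldsymbol\theta^\top$ with $\mathbf a\perp\mathbf v$, $\|\mathbf a\|\asymp1$ and $\|\mathbf a\|_1\le C$. We use two choices of $\mathbf a$.

First take $\mathbf a$ to be the projection of the $j$th coordinate vector on $\mathbf v^\perp$. It is admissible because $\|\mathbf v\|^2\ge cn$, and $\zeta_j=\mathbf a^\top\boldsymbol\zeta$. Conditioning on the orthogonal complement of the line makes $\mu=0$, so $|\zeta_j|\le C\sqrt\ell$ is likely. Hence it is likely that all rows of $Z_1$ have norm at most $C\sqrt\ell$.

Second, let $J$ index the $\lfloor n/4\rfloor$ largest $\pi_j$. Then $\sum_J\pi_j\ge d/5$ and $\|\mathbf v_{J^c}\|^2\ge cn$. Parametrize $\boldsymbol\zeta\in\mathbf v^\perp$ by $\boldsymbol\zeta_J$ and the component of $\boldsymbol\zeta_{J^c}$ orthogonal to $\mathbf v_{J^c}$. Changing only $\zeta_j$, for $j\in J$, moves $\boldsymbol\zeta$ along the $j$th coordinate vector minus $v_j\mathbf v_{J^c}/\|\mathbf v_{J^c}\|^2$. This direction is admissible, so $\zeta_j$ has conditional density at most $C\sqrt\ell$ given the other coordinates.

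For a fixed real $a$, the indicator $I_j$ of $|\zeta_j-a|>c/\sqrt\ell$ therefore has conditional mean at least $1/2$. Successive conditioning gives
$$E\exp\Big(-\sum_J\pi_jI_j\Big)\le\exp\Big(-\sum_J\pi_j/4\Big).$$
Hence, except with probability $e^{-cd}$,

$$\sum_j\pi_j(\zeta_j-a)^2\ge cd/\ell.\tag{S6}$$

Take a net of mesh $c/\ell$ over unit $\boldsymbol\theta$ and $|a|\le C\sqrt\ell$. It has at most $\ell^C$ points, and $d\ge m_0$. With the bound on the rows of $Z_1$, it is likely that (S6) holds for all these $\boldsymbol\theta$ and $a$ at once.

Finally, write $\mathbf u=\theta_0\mathbf 1+Z_1\boldsymbol\theta$ with $\boldsymbol\theta$ arbitrary, and let $\bar u=\sum_j\pi_ju_j/d$. Then
$$\|\mathbf u\|_\infty\le|\bar u|+C\sqrt\ell\,\|\boldsymbol\theta\|,\qquad\sum_j\pi_ju_j^2\ge d\bar u^2+cd\|\boldsymbol\theta\|^2/\ell.\qquad\square$$

### Proof of Theorem 1

*Step 1: the velocity of the path.* The path is continuously differentiable by the implicit function theorem. Let $\dot{\mathbf r}=\gamma\,d\mathbf r/d\gamma$, which lies in $\operatorname{col}(X)$. Differentiating $X^\top\psi_\gamma(\mathbf r)=\mathbf 0$ gives $X^\top W(\dot{\mathbf r}-\mathbf r)=\mathbf 0$.

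Put $e_j=r_j/s_j$ and $q_j=\dot r_j/s_j$. Then
$$\mathbf q=P\mathbf e,\qquad\|\mathbf e\|_\infty\le1,$$
where $P$ is the orthogonal projection onto $W^{1/2}\operatorname{col}(X)$. In particular $\|\mathbf q\|_\infty\le\sqrt n$ always.

We claim that, given any regular $(\mathbf r,\mathbf b)$, it is likely that

$$\|\mathbf q\|_\infty\le C\ell^{9/2}.\tag{S7}$$

This is trivial if $n\le C'\ell^4$, so assume $n>C'\ell^4$ for a large constant $C'$.

*Step 2: a correction of bounded rank.* Condition also on $Z_1$. By Lemma 4(b), it suffices to prove (S7) with $\operatorname{col}(X)$ replaced by $(U+\operatorname{col}G_{p_0})\cap\mathbf v^\perp$. Define
$$\tilde U=W^{1/2}U,\qquad\tilde{\mathbf v}=W^{-1/2}\mathbf v,\qquad\mathcal W=(I-P_{p_0})\tilde U\oplus\operatorname{span}(P_{p_0}\tilde{\mathbf v}).$$

Let $\Pi$ project onto the first summand. Then $P$ equals $P_{p_0}+\Pi$ minus the projection onto $(P_{p_0}+\Pi)\tilde{\mathbf v}$. So $P-P_{p_0}$ is symmetric, has norm at most one, and has range in $\mathcal W$. Writing $\Pi_{\mathcal W}$ for the projection onto $\mathcal W$, we obtain

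$$\mathbf q=P_{p_0}\mathbf e+\mathbf w,\qquad\mathbf w\in\mathcal W,\qquad\|\mathbf w\|\le\|\Pi_{\mathcal W}\mathbf e\|.\tag{S8}$$

The rows of $P_{p_0}$ have norm at most one. By sign symmetry and Hoeffding's inequality, $\|P_{p_0}\mathbf e\|_\infty\le C\sqrt\ell$ is likely. It remains to bound $\mathbf w$.

*Step 3: the hypotheses of Lemma 3.* Take first $M=P_d$ with $d\le p_0$, and $\mathbf x=\tilde{\mathbf v}/\sqrt\chi$. Then $\pi_j|x_j|=\sqrt{\sigma_j}|v_j|$, and
$$\|\mathbf x\|_\rho^2=\sum_j(1-\pi_j)v_j^2\ge c(3n/4-d)\ge cn.$$
Since $m\le n$ and $\sum_j\sqrt{\sigma_j}\le\sqrt{nm}$, condition (S4) holds.

Take next $M=I-P_d$ with $d\ge p_0$ and $m(d)\ge m_0$. Let $\mathbf x=\sqrt\chi\,W^{1/2}\mathbf u$ with $\mathbf u\in U$. Then $(1-\pi_j)|x_j|=\sqrt{\sigma_j}|u_j|$ and $\|\mathbf x\|_\rho^2=\sum_j\pi_ju_j^2$. Lemma 5 and $m\le d$ give (S4) for a likely set of values of $Z_1$.

*Step 4: the case $m(p_0)\ge m_0$.* Apply Lemma 3 with $d=p_0$ to the two orthogonal summands of $\mathcal W$. It gives $\|\Pi_{\mathcal W}\mathbf e\|\le C\ell^3\sqrt m$ and $\|\mathbf w\|_\infty\le C\ell\|\mathbf w\|/\sqrt m$. By (S8), $\|\mathbf w\|_\infty\le C\ell^4$.

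*Step 5: the case $m(p_0)<m_0$.* We move to nearby dimensions at which Lemma 3 applies. As functions of $\log\chi$, the derivative of $d$ is $m$, and the derivative of $m$ is at most $m$ in absolute value. Hence $m(d)$ is 1-Lipschitz.

Regularity gives $\gamma_0\le s_j\le Cn$. So $\log\chi$ varies by at most $C\ell$ over $1\le d\le n-1$. Consequently, any interval of such $d$ on which $m\le m_0+1$ has length at most $C\ell^4$.

Let $d_+$ be the least integer above $p_0$ with $m(d_+)\ge m_0$. It exists because $n>C'\ell^4$. Let $d_-$ be the greatest positive integer below $p_0$ with this property, or zero if there is none. Then $d_+-d_-\le C\ell^4$ and $m(d_+)\le m_0+1$. The same bound holds for $m(d_-)$ if $d_->0$.

Put $\Pi_0=P_{d_+}-P_{d_-}$. The space $\mathcal W$ is contained in the orthogonal sum
$$\operatorname{col}(\Pi_0)\oplus(I-P_{d_+})\tilde U\oplus\operatorname{span}(P_{d_-}\tilde{\mathbf v}).$$
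By sign symmetry and (S1), $\mathbf e^\top\Pi_0\mathbf e\le C\ell^4$ is likely. By Lemma 3, it is likely that the projections of $\mathbf e$ on the other two summands have norm at most $C\ell^3\sqrt{m_0}$. Therefore $\|\mathbf w\|_\infty\le\|\mathbf w\|\le C\ell^{9/2}$. This completes the proof of (S7).

*Step 6: integration.* For each $\gamma\in[\gamma_0,\gamma_1]$, the probability that $\mathcal E$ holds and (S7) fails is at most $e^{-5\ell}$. The range of $\log\gamma$ has length at most $\ell$. By Fubini's theorem and Markov's inequality, with probability at least $1-C/n$, the set of values of $\log\gamma$ at which (S7) fails has measure at most $n^{-2}$.

The left side of (5) equals $\int\|\mathbf q\|_\infty\,d\log\gamma$. Bounding the integrand by $\sqrt n$ on the exceptional set, and by (S7) elsewhere, proves (5). □

### Proof of Theorem 2

Steps 1 and 2 use at most $1+\lceil\log^4n\rceil+\lceil\ell^6\rceil\lceil2\log n+20\rceil\le C\ell^7$ fits. Work on $\mathcal E$ and the event of Theorem 1. We prove by induction that, after Step 1 and after each pass through Step 2,

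$$|r_i(\mathbf b)-r_i(\gamma)|\le s_i(\gamma)/100\quad\text{for all }i.\tag{S9}$$

By Lemma 1(d), update (7) decreases $H_{\gamma_1}$, so the iterates stay in the ball of radius $R$. The two Hessian bounds then show that each update multiplies $H_{\gamma_1}(\mathbf b)-\min H_{\gamma_1}$ by at most $1-c/\log^2n$. The initial gap is at most $Cn$. After Step 1,
$$\|X(\mathbf b-\hat{\boldsymbol\beta}_{\gamma_1})\|^2\le Cn\exp(-c\log^2n)\le(\gamma_1/100)^2,$$
which gives (S9).

Suppose (S9) holds at $\gamma$, and let $\gamma'$ be the next value. By Theorem 1, the integral of $\|\mathbf q\|_\infty$ between $\log\gamma'$ and $\log\gamma$ is at most $C\ell^{-1/2}+1/n$. Also $|d\log s_i/d\log\gamma|\le1+|q_i|$. For $n\ge n_0$ it follows that $|r_i(\gamma')-r_i(\gamma)|\le s_i(\gamma)/100$. Hence
$$\bar s_i\ge0.98\,s_i(\gamma),\qquad|r_i(\gamma')-\bar r_i|\le\bar s_i/4,\qquad\bar s_i\le\tfrac43s_i(\gamma').$$

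The middle inequality shows that $\tilde\psi_i$ agrees with $\psi_{\gamma'}$ at $r_i(\gamma')$. So $\hat{\boldsymbol\beta}_{\gamma'}$ is a fixed point of (8).

On the interval in Step 2(b), $\gamma'+|u|$ lies between $3\bar s_i/4$ and $5\bar s_i/4$. Every difference quotient of $\tilde\psi_i$ therefore lies in $[\omega_i/2,\,2\omega_i]$. With $K=X^\top\Omega X$, update (8) multiplies $\mathbf b-\hat{\boldsymbol\beta}_{\gamma'}$ by $I-(2K)^{-1}\tilde K$, where $K/2\preceq\tilde K\preceq2K$. Thus
$$\Big[\sum_i\{r_i(\mathbf b)-r_i(\gamma')\}^2/\bar s_i^2\Big]^{1/2}$$
is multiplied by at most $3/4$ at each update. It starts below $\sqrt n$ and ends below $0.004$. This proves (S9) at $\gamma'$, and so the first part of (6).

For the second part, put $\mathbf v=\psi_{\gamma_0}(\mathbf r(\gamma_0))$ and $\tilde{\mathbf r}=\mathbf r(\tilde{\boldsymbol\beta})$. Since $X^\top\mathbf v=\mathbf 0$ and $|v_i-\alpha|\le1$, we have $\min H_0\ge\mathbf v^\top\mathbf y=\mathbf v^\top\tilde{\mathbf r}$. Therefore
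$$H_0(\tilde{\boldsymbol\beta})-\min H_0\le\sum_i\{|\tilde r_i|-\tilde r_i\,r_i(\gamma_0)/s_i(\gamma_0)\}.$$
If $\tilde r_i$ and $r_i(\gamma_0)$ have the same sign, the $i$th term is $\gamma_0|\tilde r_i|/s_i(\gamma_0)\le2\gamma_0$. Otherwise (S9) gives $|\tilde r_i|\le\gamma_0/99$, and the term is again at most $2\gamma_0$. Dividing by $2n$ completes the proof. □

### Proof of Theorem 3

Almost surely, every $p+1$ rows of $X$ are linearly independent and no fit interpolates $p+2$ observations. Fix a set $B$ of $p+1$ indices, its complement $N$, and signs $\xi_j\in\{-1,1\}$ for $j\in N$. Put $\mathbf b^\circ=X_B^{-1}\mathbf y_B$ and $\mathbf r^\circ=\mathbf r(\mathbf b^\circ)$. Define $\mathbf v^\circ$ by $v_j^\circ=\xi_j+\alpha$ on $N$ and $X^\top\mathbf v^\circ=\mathbf 0$.

Let $E_{B,\xi}$ be the event that $\mathbf r_N^\circ$ has signs $\xi$ and that $|v_i^\circ-\alpha|\le1$ on $B$. These are the optimality conditions for $\mathbf b^\circ$, so almost surely one of these events occurs. We show that both conditions hold with a margin of $n^{-4}$.

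*Step 1: the residual margin.* Fix $j\in N$. Condition on $E_{B,\xi}$ and on all data except $y_j$. Then $r_j^\circ$ has a density on a half-line, and its logarithm is $C\sqrt{\log n}$-Lipschitz. Such a density is at most $C\sqrt{\log n}$. Hence $\min_{j\in N}|r_j^\circ|\ge n^{-4}$ with conditional probability at least $1-1/n$.

*Step 2: the dual margin.* Change variables from $\mathbf y_N$ to $\mathbf r_N^\circ$. Condition on the data in $B$, on $\mathbf r_N^\circ$, and on the components of the columns of $Z_N$ orthogonal to $\mathbf v_N^\circ$. The only remaining variable is $\mathbf t=Z_N^\top\mathbf v_N^\circ$. Its density is proportional to
$$\exp\Big(-\frac{\|\mathbf t\|^2}{2\|\mathbf v_N^\circ\|^2}\Big)\prod_{j\in N}f(r_j^\circ+\mathbf x_j^\top\mathbf b^\circ\mid A\mathbf z_j),$$
where $\mathbf z_j$ is a fixed vector plus $v_j^\circ\mathbf t/\|\mathbf v_N^\circ\|^2$.

The relation $\mathbf t=-Z_B^\top\mathbf v_B^\circ$ is an affine bijection between $\mathbb R^p$ and the hyperplane $\{\mathbf 1^\top\mathbf v_B^\circ=-\mathbf 1^\top\mathbf v_N^\circ\}$. The event $E_{B,\xi}$ restricts $\mathbf v_B^\circ$ to the intersection $\mathcal S$ of this hyperplane with the cube $[\alpha-1,\alpha+1]^B$.

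Let $\bar{\mathbf v}$ be the point of the hyperplane with equal coordinates. Its margin is
$$1-|\bar v_i-\alpha|=\frac{p+1-|\sum_j\xi_j+n\alpha|}{p+1}.$$
If this is not positive, $\mathcal S$ has at most one point and $E_{B,\xi}$ is null. Otherwise the margin is at least $c/n$, because $\alpha$ is a fixed rational number.

In the second case $\mathbf v_B^\circ$ lies almost surely in the open cube on $E_{B,\xi}$. It follows that the minimizer of $Q$ is almost surely unique, and that the events $E_{B,\xi}$ are disjoint up to null sets.

On $\mathcal E\cap E_{B,\xi}$ we have $\|\mathbf b^\circ\|\le R$ and $\|Z_B\|\le C\sqrt n$. These bounds involve only the conditioning variables, so we may assume them. Also $\|\mathbf v_N^\circ\|^2\ge cn$, and $\|\mathbf t\|\le Cn$ on $\mathcal S$. The log-density of $\mathbf v_B^\circ$ is therefore Lipschitz on $\mathcal S$ with constant $C\sqrt{n\log n}\le n$.

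Shrink $\mathcal S$ towards $\bar{\mathbf v}$ by the factor $1-\eta$, where $\eta=n^{-5/2}$. Since $\mathcal S$ has diameter at most $2\sqrt n$, the image carries at least the fraction
$$(1-\eta)^p\exp(-2n^{3/2}\eta)\ge1-3/n$$
of the mass of $\mathcal S$. Every point of the image has margin at least $c\eta/n\ge n^{-4}$.

Summing over $(B,\xi)$, with probability at least $1-C/n$ the optimal set $B$ satisfies

$$\min_{j\in N}|r_j^\circ|\ge n^{-4},\qquad\min_{i\in B}(1-|v_i^\circ-\alpha|)\ge n^{-4}.\tag{S10}$$

*Step 3: identification of $B$.* Write $r_i$, $s_i$ and $\mathbf v$ for the path quantities at $\gamma_0=n^{-11}$. We have
$$\mathbf v^\top\mathbf y\le\min H_0\le H_0(\hat{\boldsymbol\beta}_{\gamma_0})=\mathbf v^\top\mathbf y+\gamma_0\sum_i|r_i|/s_i\le\mathbf v^\top\mathbf y+n\gamma_0.$$
By (S10),
$$n\gamma_0\ge H_0(\hat{\boldsymbol\beta}_{\gamma_0})-\min H_0=\sum_i\{|r_i|-(v_i^\circ-\alpha)r_i\}\ge n^{-4}\sum_{i\in B}|r_i|,$$
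and
$$n\gamma_0\ge\min H_0-\mathbf v^\top\mathbf y=\sum_j\{|r_j^\circ|-r_j^\circ r_j/s_j\}\ge n^{-4}\gamma_0\sum_{j\in N}1/s_j.$$

Thus $s_i\le2n^{-6}$ on $B$ and $s_j\ge n^{-5}$ on $N$. By (6), the $p+1$ smallest absolute residuals of $\tilde{\boldsymbol\beta}$ are exactly those in $B$, so the algorithm returns $\mathbf b^\circ$. Since $\ell=12\log n$, it uses at most $C\log^7n$ fits. □
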